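# On the convergence of the SDDP algorithm with sampled cuts to a distributionally robust problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Stochastic Dual Dynamic Programming algorithm (SDDP) when each cut uses a freshly sampled probability measure in place of the noise distribution and no cut is discarded. The problem is convex, with a fixed finite horizon, independent compactly supported noises (discrete or not), compact state sets, continuous data, relatively complete recourse and bounded subgradients. For every such sampling scheme, we prove that the computed value converges almost surely to the value of an explicit nested distributionally robust problem. For large independent batches of $N$ samples, with high probability, the value at every sufficiently late iteration $k$ is close to the robust value with Kullback–Leibler radius $(\log k)/N$. A single run therefore sweeps from the risk neutral problem to the worst case problem. If the costs are strictly convex in the control, the controls and the state distributions follow the same path. For state dimension $d\ge2$, simulation under the true law and $\log N\ll\log k\ll N$, we find the leading term of the bias. If moreover the Bellman functions are strongly convex and the optimal states have bounded densities, we also treat $k=N^\nu$: in nondegenerate problems the bias changes sign at $\nu=d/4$.

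**Keywords** Dynamic programming, sampled cuts, distributionally robust optimization, large deviations, convergence of distributions

**Mathematics Subject Classification (2020)** 90C15 · 90C39 · 60F10

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [17] approximates the Bellman functions of a convex control problem by maxima of affine cuts computed at simulated states. Its convergence for finitely supported noise is proved in [18,10]. Barty [2] considered general distributions, and studied the limits of the policy and of the state distribution as well. In his setting every cut requires an exact expectation. The obvious way to implement the method is to estimate this expectation from new samples at each iteration, but Barty observes that his argument fails for an unbiased estimator [2, Remark 4]. We determine what the algorithm computes in that case.

Earlier work either avoids this sampling error or bounds it. Shapiro [20] fixes one sample for the whole run, and Higle and Sen [11] progressively weaken the old cuts. Infanger [12] and Bertsimas and Li [4] resample the cuts of a single master problem, the latter with an error bound at termination. For SDDP without finite support, Forcier and Leclère [9] obtain complexity bounds with approximate cuts. Leclère [15] obtains bounds polynomial in the horizon, in a framework which allows sampled cuts. The reference point of these works is the risk neutral problem. To our knowledge, neither the limit of SDDP with resampled cuts nor the leading term of its bias has been identified.

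We show that, under Assumption 1 below, the errors accumulate into the solution of a different control problem.

- For any sampling scheme, the value at iteration $k$ is approximately that of a nested problem in which each expectation is replaced by the mean of the upper tail of its estimator, of mass about $1/k$. The constants do not depend on the scheme. For instance, averaging over $m$ of $n$ equally likely outcomes, drawn without replacement, yields in the limit the nested conditional value at risk with tail mass $m/n$ (Theorem 1).
- With $N$ independent samples per cut, and $N$ and $k$ large, the run follows the Kullback–Leibler robust problems of radius $(\log k)/N$. Unless an optimal policy has constant cost, it is consistent exactly when $(\log k)/N\to0$ (Theorem 2).
- For $d\ge2$, simulation under the true law and $\log N\ll\log k\ll N$, the bias is to first order $\sqrt{2(\log k)/N}$ times a sum of standard deviations averaged under the optimal state distribution. For polynomial $k$, strong convexity and bounded densities lead to a threshold at $k=N^{d/4}$ (Theorem 3).

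Several ingredients are borrowed. The appearance of an entropy in a maximum of sample means goes back to Erdős and Rényi [8]. Robust dynamic programming with entropy balls is studied in [13], and the expansion of a static robust value for small radius in [14]. Charging Bellman residuals to the increase of the approximations is the method of [15], which follows [7]. Grouping cuts by the sum of their point and their slope is in the spirit of Dudley [6].

Section 2 presents the model, and Section 3 the algorithm and the problems attached to a sampling scheme. Section 4 contains the analysis and ends with the three theorems. Section 5 discusses their scope.

## 2 General framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $a_+=\max(a,0)$. For a probability measure $Q$ we put $Q[h]=\int h\,dQ$, and $\mathrm{KL}(Q|P)$ is the relative entropy. We shall use the following classical facts.

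**Proposition 1** *Let $P$ be a probability measure on a compact metric space and $h$ a continuous function with $|h|\le B$ and standard deviation $\sigma$ under $P$. Let $Y_N$ be the mean of $h$ over $N$ independent draws from $P$.*

1. *(Bernstein) For $r>0$, $\ \mathbb P(Y_N>P[h]+r)\le\exp(-Nr^2/(2\sigma^2+2Br))$.*
2. *(Kolmogorov [16, Lemma 8.1]) For every $\varepsilon>0$ there is $K=K(\varepsilon)$ such that $\mathbb P(Y_N>P[h]+r)\ge\exp(-(1+\varepsilon)Nr^2/(2\sigma^2))$ whenever $\sigma>0$ and $K\sigma/\sqrt N\le r\le\sigma^2/(KB)$.*
3. *(Sanov [5]) If $Q[h]>a$, then $\liminf_N N^{-1}\log\mathbb P(Y_N>a)\ge-\mathrm{KL}(Q|P)$.*
4. *([1]) For $0\le\rho<\infty$, $\ \sup\{Q[h]:\mathrm{KL}(Q|P)\le\rho\}=\inf_{\theta>0}(\rho+\log P[e^{\theta h}])/\theta$.*

### 2.1 Optimization model

At time $t=0,\dots,T-1$ the state is $x\in S_t\subset\mathbb R^d$. One observes $\xi_t$, chooses $u\in M_t(x,\xi_t)$, pays $c_t(x,u,\xi_t)$ and moves to $f_t(x,u,\xi_t)$. The final cost is $\Phi$. For a continuous function $V$ on $S_{t+1}$ let

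$$H_tV(x,\xi):=\min_{u\in M_t(x,\xi)}c_t(x,u,\xi)+V(f_t(x,u,\xi)).\tag{1}$$

The operator $H_t$ is monotone and commutes with the addition of constants.

**Assumption 1**

1. *The $\xi_t$ are independent, with laws $P_t$ of compact supports $\Xi_t$. The sets $S_t$ are compact and convex, and $S_0=\{x_0\}$.*
2. *The correspondence $M_t$ is continuous on $S_t\times\Xi_t$, with nonempty values. Its graph is compact, is convex for each fixed $\xi$, and is mapped by $f_t$ into $S_{t+1}$.*
3. *The functions $f_t$ and $c_t$ are continuous, and respectively affine and convex in $(x,u)$.*
4. *There are constants $L_t$ such that $\Phi$ is convex and $L_T$-Lipschitz, and $H_tV(\cdot,\xi)$ is $L_t$-Lipschitz for all $\xi$ whenever $V$ is convex and $L_{t+1}$-Lipschitz.*

This assumption is in force throughout. It covers linear programs with bounded random right-hand sides, bounded feasible sets and relatively complete recourse. The next one is used only for statements about policies.

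**Assumption 2** *The costs $c_t$ are strictly convex in $u$.*

Let $B_t=\|\Phi\|+\sum_{r\ge t}\|c_r\|$ and $B=\max(1,B_0)$. Let $\mathcal V_t$ be the set of convex $L_t$-Lipschitz functions on $S_t$ of norm at most $B_t$. Let $\mathcal V$ be the set of families $V=(V_0,\dots,V_T)$ with $V_t\in\mathcal V_t$ and $V_T=\Phi$. Inequalities and norms in $\mathcal V$ refer to all stages and all states.

A *risk functional* is a monotone convex map $R:C(\Xi_t)\to\mathbb R$ with $R(0)=0$ and $R(h+a)=R(h)+a$ for constants $a$. It is 1-Lipschitz. The *nested value* of a family $(R_t)$ is defined by

$$U_T=\Phi,\qquad U_t(x)=R_t\big(H_tU_{t+1}(x,\cdot)\big).\tag{2}$$

Partial minimization preserves convexity, so $U\in\mathcal V$.

**Proposition 2** *The set $\mathcal V$ is compact, and so is $\mathcal H_t:=\{H_tV(x,\cdot):V\in\mathcal V_{t+1},\,x\in S_t\}\subset C(\Xi_t)$. If risk functionals satisfy $R^n_t(h)\to R_t(h)$ for all $t$ and $h$, their nested values converge uniformly.*

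*Proof* The sets $\mathcal V_t$ are compact by the Arzelà–Ascoli theorem. By Berge's maximum theorem $(V,x,\xi)\mapsto H_tV(x,\xi)$ is continuous, so $\mathcal H_t$ is compact. Since the functionals are 1-Lipschitz, they converge uniformly on $\mathcal H_t$. We conclude by induction from $\|U^n_t-U_t\|\le\sup_{\mathcal H_t}|R^n_t-R_t|+\|U^n_{t+1}-U_{t+1}\|$. ∎

The choice $R_t=P_t$ gives the Bellman functions $V^*$. A policy $\pi$ is a family of feasible Borel feedbacks $\pi_t(x,\xi)$. We denote by $X^\pi_t$ its states and by $J(\pi)$ its expected cost. It is optimal if $J(\pi)=V^*_0(x_0)$.

For $\rho\in[0,\infty]$, let $D^\rho$ be the nested value of

$$\mathcal K^\rho_t(h):=\sup\{Q[h]:\mathrm{KL}(Q|P_t)\le\rho\}.\tag{3}$$

Then $D^0=V^*$, and $D^\infty$ is the worst case value. The map $\rho\mapsto\mathcal K^\rho_t(h)$ is nondecreasing and concave. It is continuous at $0$ by Pinsker's inequality, and at $\infty$ by conditioning $P_t$ on $\{h>\max h-\eta\}$. Hence $\rho\mapsto D^\rho$ is nondecreasing and continuous on $[0,\infty]$.

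We fix a Borel selection of minimizers in (1). Each $V\in\mathcal V$ then defines a greedy policy, whose states and controls in the scenario $w\in\prod_t\Xi_t$ are denoted $x_t(V,w)$ and $u_t(V,w)$. Put

$$Z(V,w):=\big(V_t(x_t(V,w)),\,u_t(V,w),\,x_{t+1}(V,w)\big)_{t<T},\qquad \Delta(V,U):=\sup_w|Z(V,w)-Z(U,w)|.$$

Under Assumption 2 the minimizers are unique and $Z$ is continuous, again by Berge's theorem.

**Definition 1** *We say that $V$ is $\gamma$-close to $U$ if $|V_0(x_0)-U_0(x_0)|\le\gamma$ and, when Assumption 2 holds, also $\Delta(V,U)\le\gamma$.*

The second condition says that the two policies have nearly the same controls and states in every scenario. Their state distributions are then within $\gamma$ in every Wasserstein distance.

## 3 The SDDP algorithm with sampled cuts

A *sampling scheme* is a family of independent random probability measures $\hat P_t$ on $\Xi_t$. It need not be unbiased. The *batch scheme of size $N$* takes for $\hat P_t$ the empirical measure of $N$ independent draws from $P_t$.

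As in [2], the simulation may use another law. Let $W=(W_0,\dots,W_{T-1})$ have independent components, $W_t$ having support $\Xi_t$. We fix a Borel selection $g_t(V,x,\xi)$ of subgradients of $H_tV(\cdot,\xi)$ at $x$, of norm at most $L_t$.

**Algorithm 1** *Start from $V^0_t=-B_t$ for $t<T$, and keep $V^k_T=\Phi$. For $k=1,2,\dots$:*

- *Drawing: draw independent copies $W^k$ of $W$ and $\hat P^k_t$ of $\hat P_t$, independently of the past.*
- *Simulation pass: set $X^k_t=x_t(V^{k-1},W^k)$.*
- *Optimization pass: for $t=T-1,\dots,0$, set $V^k_t=\max(V^{k-1}_t,\ell^k_t)$, where*

$$\ell^k_t(x)=\hat P^k_t\Big[H_t\tilde V^k_{t+1}(X^k_t,\cdot)+\big\langle g_t(\tilde V^k_{t+1},X^k_t,\cdot),\,x-X^k_t\big\rangle\Big].\tag{4}$$

Here either $\tilde V^k=V^{k-1}$, which is the update of [2], or $\tilde V^k=V^k$, which is the usual backward pass. Our results hold for both.

Let $\mathcal G^k_t$ be generated by the earlier iterations, by $W^k$ and by the $\hat P^k_r$ with $r>t$. The function $h^k_{t,x}:=H_t\tilde V^k_{t+1}(x,\cdot)$ is $\mathcal G^k_t$-measurable, and $\hat P^k_t$ is independent of $\mathcal G^k_t$. By convexity,

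$$\ell^k_t(x)\le\hat P^k_t[h^k_{t,x}]\ \text{ on }S_t,\quad\text{with equality at }x=X^k_t.\tag{5}$$

It follows by induction that $V^k\in\mathcal V$ and $V^{k-1}\le V^k\le D^\infty$.

We attach to the scheme a family of risk functionals. For $Y=\hat P_t[h]$ and $1\le s<\infty$, let

$$R^s_t(h):=\inf_{a\in\mathbb R}\big\{a+s\,\mathbb E(Y-a)_+\big\},\qquad R^\infty_t(h):=\operatorname{ess\,sup}Y,\tag{6}$$

and let $U^s$ be the nested value. Thus $R^s_t(h)$ is the conditional value at risk [19], with tail mass $1/s$, of the *estimator* of $P_t[h]$. For every $a$,

$$(R^s_t(h)-a)_+\le s\,\mathbb E(Y-a)_+,\qquad \mathbb P(Y\ge a)\ge\tfrac1s\ \Rightarrow\ R^s_t(h)\ge a,\qquad \mathbb P(Y>R^s_t(h))\le\tfrac1s.\tag{7}$$

The first two properties follow directly from (6), and the third from the second. Moreover $R^1_t(h)=\mathbb EY$ and $R^s_t(h)\uparrow R^\infty_t(h)$. By Proposition 2, $U^s\uparrow U^\infty$ uniformly.

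## 4 Convergence analysis

Proposition 3 is a deterministic bound on the total rise of the approximations at the visited states. Proposition 4 uses it to compare the iterates with $U^s$ from both sides, and Proposition 5 transfers the comparison to the policies. We then treat the batch scheme by large and moderate deviations.

Let $r^j_t:=\ell^j_t(X^j_t)-V^{j-1}_t(X^j_t)$.

**Proposition 3** *There is a constant $C_0$, depending only on the problem, with the following property. Let $F:S_t\to\mathbb R$ and $\lambda>0$. Let $\mathcal J$ be a set of iterations such that $\ell^j_t\le F$ on $S_t$ and $F(X^j_t)-V^{j-1}_t(X^j_t)\le\lambda$ for all $j\in\mathcal J$. Then for every $\eta>0$,*

$$\sum_{j\in\mathcal J}(r^j_t-\eta)_+\le C_0(1+\eta^{-d/2})\lambda.$$

*Proof* We drop $t$, and may assume that $\mathcal J$ is finite and that $r^j>\eta$ on $\mathcal J$. Let $p^j$ be the slope of $\ell^j$. The points $X^j+p^j$ lie in a fixed bounded set, which is covered by at most $C_0(1+\eta^{-d/2})$ balls of radius $\sqrt{2\eta}$. Assign each $j$ to a ball containing its point. It suffices to show that each ball contributes at most $\lambda$.

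Consider a ball with center $z$, and put $q^j=\ell^j(X^j)+\frac12|X^j-z|^2$ for its indices. Minimizing a quadratic function gives, for all $x$,

$$\ell^j(x)+\tfrac12|x-z|^2\ \ge\ q^j-\tfrac12|X^j+p^j-z|^2\ \ge\ q^j-\eta.\tag{8}$$

If $i<j$ belong to the ball, then $V^{j-1}\ge\ell^i$. Hence (8), for $\ell^i$ at $X^j$, gives $r^j-\eta\le q^j-q^i$. Now let $i$ and $j$ be the first and last indices of the ball. By telescoping, its contribution is at most $r^i-\eta+q^j-q^i$. By (8) for $\ell^j$ at $X^i$, we have $q^j-q^i\le\eta+F(X^i)-\ell^i(X^i)$. The contribution is therefore at most $F(X^i)-V^{i-1}(X^i)\le\lambda$. ∎

For a given $s<\infty$, define the residual

$$e^j_t:=R^s_t\big(H_tV^{j-1}_{t+1}(X^j_t,\cdot)\big)-V^{j-1}_t(X^j_t).$$

By (5), (7) and $\tilde V^j\ge V^{j-1}$, every $\mathcal G^j_t$-measurable $a\ge0$ satisfies

$$(e^j_t-a)_+\le s\,\mathbb E\big[(r^j_t-a)_+\mid\mathcal G^j_t\big].\tag{9}$$

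For fixed $V,U\in\mathcal V$, we measure the deficit of $V$ along its own trajectories by

$$G(V,U):=\sum_{t<T}\mathbb E\big[(U_t-V_t)_+(x_t(V,W))\big].$$

This quantity is $T$-Lipschitz in $U$, and is at least $U_0(x_0)-V_0(x_0)$.

**Proposition 4** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending on the problem and on the law of $W$ but not on the sampling scheme, such that for all $k\ge1$ and $1\le s<\infty$,*

$$\mathbb P(V^k\le U^s+\varepsilon)\ge1-C_\varepsilon k/s,\tag{10}$$

$$\sum_{j\ge0}\mathbb E\big(G(V^j,U^s)-\varepsilon\big)_+\le C_\varepsilon s.\tag{11}$$

*Proof* Choose in each $S_t$ a finite net whose radius $b$ satisfies $2L_tb\le\varepsilon/T$. By (7) and a union bound, with probability at least $1-C_\varepsilon k/s$ we have

$$\hat P^j_t\big[H_tU^s_{t+1}(x,\cdot)\big]\le U^s_t(x)$$

for all $t<T$, all $j\le k$ and all net points $x$. On this event the inequality holds on all of $S_t$ up to $\varepsilon/T$. Suppose $V^k_{t+1}\le U^s_{t+1}+a$ with $a\ge0$. Then (5) gives $\ell^j_t\le U^s_t+a+\varepsilon/T$ for $j\le k$. Since $V^0\le U^s$, backward induction proves (10).

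For (11), let $\eta=\varepsilon/(2T^2)$. The differences $\varphi$ of two elements of $\mathcal H_t$ are equicontinuous. Balls of a fixed radius centered in $\Xi_t$ have mass bounded below under the law of $W_t$, because $\Xi_t$ is its compact support. So there is $p\in(0,1]$ such that $\mathbb P(\varphi(W_t)\ge\max\varphi-\eta)\ge p$ for all $t$ and all such $\varphi$. Consequently, for every $a$,

$$(\max\varphi-\eta-a)_+\le p^{-1}\,\mathbb E(\varphi(W_t)-a)_+.$$

Put $\delta^j_t=(U^s_t-V^{j-1}_t)(X^j_t)$ and $\varphi=H_tU^s_{t+1}(X^j_t,\cdot)-H_tV^{j-1}_{t+1}(X^j_t,\cdot)$. The properties of a risk functional give $\delta^j_t\le e^j_t+\max\varphi$. The function $\varphi$ is independent of $W^j_t$. Also $\varphi(W^j_t)\le\delta^j_{t+1}$, because the simulated control is a minimizer for $V^{j-1}_{t+1}$. With $a_t=2\eta(T-t)$ we obtain

$$\mathbb E(\delta^j_t-a_t)_+\le\mathbb E(e^j_t-\eta)_++p^{-1}\,\mathbb E(\delta^j_{t+1}-a_{t+1})_+,\qquad\delta^j_T=0.$$

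By (9), and Proposition 3 with $F=B$ and $\lambda=2B$,

$$\sum_{j\ge1}\mathbb E(e^j_t-\eta)_+\le2BC_0(1+\eta^{-d/2})\,s.$$

Backward induction gives $\sum_j\sum_t\mathbb E(\delta^j_t-a_t)_+\le C_\varepsilon s$. Since $\sum_ta_t\le\varepsilon$, this implies (11). ∎

**Proposition 5** *For every $\gamma>0$ there is $\varepsilon>0$ such that, if $V',V,U\in\mathcal V$ satisfy $V'\le V\le U+\varepsilon$ and $G(V',U)\le\varepsilon$, then $V$ is $\gamma$-close to $U$.*

*Proof* The hypotheses give $|V_0(x_0)-U_0(x_0)|\le\varepsilon$. Suppose that Assumption 2 holds and that the statement fails. The functions $G$ and $\Delta$ are then continuous, so compactness yields $V'\le V\le U$ with $G(V',U)=0$ and $\Delta(V,U)\ge\gamma$.

Since $W$ has full support, $V'_t=V_t=U_t$ at $x_t(V',w)$ for all $t$ and $w$. The control $u_t(V',w)$ minimizes $c_t+V'_{t+1}\circ f_t$. Replacing $V'_{t+1}$ by $V_{t+1}$ or $U_{t+1}$ leaves its value unchanged and lowers no other value, so it remains a minimizer. By uniqueness and induction on $t$, we get $Z(V',w)=Z(V,w)=Z(U,w)$, a contradiction. ∎

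### 4.1 Large deviations

**Proposition 6** *Consider batch schemes with $N\to\infty$, and let $s=s_N\ge1$ satisfy $(\log s)/N\to\rho<\infty$. Then $\|U^s-D^\rho\|\to0$.*

*Proof* By Proposition 2 it is enough to prove that $R^s_t(h)\to\mathcal K^\rho_t(h)$. Let $\theta>0$ and $\lambda=N\theta$. In (6), use $y_+\le e^{\lambda y-1}/\lambda$ and choose $a$ with $s\,\mathbb Ee^{\lambda(Y-a)-1}=1$. This gives

$$R^s_t(h)\le\frac{\log s+\log\mathbb Ee^{\lambda Y}}{\lambda}=\frac{(\log s)/N+\log P_t[e^{\theta h}]}{\theta}.$$

By Proposition 1(4), $\limsup R^s_t(h)\le\mathcal K^\rho_t(h)$. If $\rho=0$ we conclude with $R^s_t(h)\ge P_t[h]$.

Otherwise, let $\mathrm{KL}(Q|P_t)<\rho$ and $a<Q[h]$. By Proposition 1(3), $\mathbb P(Y>a)\ge1/s$ for large $N$, and then $R^s_t(h)\ge a$ by (7). The continuity of $\mathcal K^\rho_t(h)$ in $\rho$ ends the proof. ∎

### 4.2 Moderate deviations

In this subsection we use the batch scheme, $W$ has the law of $\xi$, and $d\ge2$. We let $N\to\infty$ with $k=k_N$ such that

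$$\frac{\log k}{N}\to0,\qquad\frac{\log k}{\log N}\to\nu\in(0,\infty].\tag{12}$$

Put $\beta=\sqrt{2(\log k)/N}$ and $\tau=d/(4\nu)$. Then $\beta\to0$, $\ \beta^{-d/2}=k^{\tau+o(1)}$ and $\log(1/\beta)=k^{o(1)}$.

We write $\mathrm{sd}(h)$ for the standard deviation under $P_t$, and $h^*_{t,x}=H_tV^*_{t+1}(x,\cdot)$. Define

$$\sigma_t(x):=\mathrm{sd}(h^*_{t,x}),\qquad\sigma(\pi):=\sum_{t=1}^{T-1}\mathbb E\,\sigma_t(X^\pi_t),\qquad\bar\sigma:=\inf_{\pi\text{ optimal}}\sigma(\pi),$$

and abbreviate $\sigma_0(x_0)$ to $\sigma_0$. We study the normalized bias

$$\Lambda_N:=\frac{V^k_0(x_0)-V^*_0(x_0)}{\beta}.$$

Let $\bar\ell^j_t$ be the cut (4) with $P_t$ in place of $\hat P^j_t$. It is $\mathcal G^j_t$-measurable, and $\bar\ell^j_t(x)\le P_t[h^j_{t,x}]$.

**Proposition 7** *There is a constant $A>0$ such that, for any fixed $\eta>0$ and $\kappa\in(0,1]$, the following holds for large $N$.*

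1. *The event $\Omega_N=\{\|\ell^j_t-\bar\ell^j_t\|\le A\beta/T$ for all $t<T,\ j\le k\}$ has probability at least $1-\beta/k$. On it, $V^k\le V^*+A\beta$.*
2. *If $h\in\mathcal H_t$ and $h\le h^*_{t,x}+A\beta$, then $|\mathrm{sd}(h)-\sigma_t(x)|^2\le3B\,(A\beta+P_t[h^*_{t,x}-h])$.*
3. *For all $h\in\mathcal H_t$, $\ \mathbb P\big(\hat P_t[h]\ge P_t[h]+\beta(\sqrt\kappa\,\mathrm{sd}(h)-\eta)\big)\ge k^{-\kappa}$.*
4. *Every policy satisfies $J(\pi)+\beta\sqrt\kappa\,\sigma(\pi)\ge V^*_0(x_0)+\beta\sqrt\kappa\,(\bar\sigma-\eta)$.*

*Proof* 1. Apply Bernstein's inequality, given $\mathcal G^j_t$, to the $d+1$ coefficients in (4) and to their opposites. Each pair $(t,j)$ fails with probability at most $2(d+1)k^{-cA^2}$, where $c>0$ depends only on the problem. Since $1/\beta=k^{O(1)}$, a large $A$ gives the stated probability. On $\Omega_N$,

$$V^k_t(x)\le P_t\big[H_tV^k_{t+1}(x,\cdot)\big]+A\beta/T,\tag{13}$$

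and backward induction gives $V^k\le V^*+A\beta$.

2\. The function $g=h^*_{t,x}+A\beta-h$ takes values in $[0,3B]$. Hence $|\mathrm{sd}(h)-\sigma_t(x)|^2\le P_t[g^2]\le3BP_t[g]$.

3\. If $\sqrt\kappa\,\mathrm{sd}(h)\le\eta/2$, the probability tends to one uniformly by Chebyshev's inequality, since $N\beta^2\to\infty$. Otherwise apply Proposition 1(2) with $r=\beta(\sqrt\kappa\,\mathrm{sd}(h)-\eta/4)$. Its conditions hold for large $N$, uniformly in $h$. As $\mathrm{sd}(h)\le B$, the probability is at least $k^{-(1+\varepsilon)(\sqrt\kappa-\eta/(4B))^2}$, which exceeds $k^{-\kappa}$ for small $\varepsilon$.

4\. Let $\alpha_t=c_t+V^*_{t+1}\circ f_t-H_tV^*_{t+1}\ge0$. The expected sum of the $\alpha_t$ along $\pi$ is $J(\pi)-V^*_0(x_0)$. Define $\Psi^n_T=0$ and

$$\Psi^n_t(x)=\sigma_t(x)+\mathbb E\min_{u\in M_t(x,\xi_t)}\big(n\alpha_t+\Psi^n_{t+1}\circ f_t\big)(x,u,\xi_t).$$

Then $\Psi^n_0(x_0)\le n(J(\pi)-V^*_0(x_0))+\sigma_0+\sigma(\pi)$ for every $\pi$. The functions $\Psi^n_t$ are continuous, bounded by $TB$ and nondecreasing in $n$, so their limits $\Psi_t$ are lower semicontinuous.

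Minimization over a compact set commutes with increasing limits of continuous functions. Hence $\Psi_t=\sigma_t+\mathbb E\min\{\Psi_{t+1}\circ f_t:\alpha_t=0\}$. A Borel selection of minimizers [3, Proposition 7.33] is an optimal policy $\pi^*$ with $\sigma_0+\sigma(\pi^*)=\Psi_0(x_0)$. Thus $\Psi^n_0(x_0)\ge\sigma_0+\bar\sigma-\eta$ for some $n$, and the claim holds once $\beta\sqrt\kappa\le1/n$. ∎

**Proposition 8** *If $\tau<1$, then $\Lambda_N\ge\sigma_0+\sqrt{1-\tau}\;\bar\sigma-o_{\mathbb P}(1)$.*

*Proof* Fix $0<\kappa<1-\tau$ and take $s=k^\kappa$ in the residuals. We first show that their average is $o(\beta)$. Fix $0<\theta\le1/(2T)$ and put

$$\lambda^j_t=A\beta+(V^*_t-V^{j-1}_t)_+(X^j_t)\in[A\beta,3B].$$

Consider the $O(\log(1/\beta))$ values $\lambda=2^iA\beta\le6B$, $i\ge1$. On $\Omega_N$, apply Proposition 3 with $F=V^*_t+A\beta$ and $\eta=\theta\lambda/2$ to the iterations $j\le k$ such that $\lambda/2\le\lambda^j_t<\lambda$. Since $d\ge2$, each value of $\lambda$ contributes $O(\beta^{1-d/2})$. Therefore

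$$\sum_{j\le k}(r^j_t-\theta\lambda^j_t)_+\le\beta k^{\tau+o(1)}\quad\text{on }\Omega_N.$$

Outside $\Omega_N$ the sum is at most $2Bk$, so the same bound holds in expectation.

Let $\iota$ be uniform on $\{1,\dots,\lfloor k/2\rfloor\}$ and independent of the algorithm. Write $V=V^{\iota-1}$, and let $X_t,e_t,\lambda_t$ refer to iteration $\iota$. By (9),

$$\mathbb E(e_t-\theta\lambda_t)_+\le\beta k^{\kappa+\tau-1+o(1)}=o(\beta).\tag{14}$$

Given $V$, the $X_t$ are distributed as the states of its greedy policy $\pi$. Let $h_t=H_tV_{t+1}(X_t,\cdot)$. Since $R^s_t\ge P_t$,

$$(V^*_t-V_t)(X_t)-e_t\le P_t[h^*_{t,X_t}-h_t]\le\mathbb E\big[(V^*_{t+1}-V_{t+1})_+(X_{t+1})\mid V,X_t\big].\tag{15}$$

With $\bar e=\sum_{t<T}\mathbb E(e_t)_+$, induction in (15) gives $\mathbb E\lambda_t\le A\beta+\bar e$. Then (14) gives $\bar e\le\theta T(A\beta+\bar e)+o(\beta)$, so $\bar e\le2\theta TA\beta+o(\beta)$. As $\theta$ is arbitrary, $\bar e=o(\beta)$ and $\mathbb E\lambda_t=O(\beta)$. By (15) and Proposition 7(1,2),

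$$\mathbb E|\mathrm{sd}(h_t)-\sigma_t(X_t)|^2\le3B\,\mathbb E\lambda_{t+1}+B^2\,\mathbb P(\Omega_N^c)\to0.\tag{16}$$

Telescoping along $\pi$ gives

$$P_0[h_0]=J(\pi)+\sum_{t=1}^{T-1}\mathbb E\big[R^s_t(h_t)-P_t[h_t]-e_t\mid V\big].$$

Fix $\eta>0$. By Proposition 7(3) and (7), $R^s_t(h_t)-P_t[h_t]\ge\beta(\sqrt\kappa\,\mathrm{sd}(h_t)-\eta)$. Using (16), $\bar e=o(\beta)$ and Proposition 7(4), we obtain

$$P_0[h_0]\ge V^*_0(x_0)+\beta\big(\sqrt\kappa\,\bar\sigma-(T+1)\eta-o_{\mathbb P}(1)\big).$$

Finally, (5) gives $V^k_0(x_0)\ge\hat P^j_0[h_0]$ for $k/2<j\le k$. These measures are independent of each other and of $h_0$. Fix $\kappa_0\in(0,1)$. By Proposition 7(3),

$$V^k_0(x_0)\ge P_0[h_0]+\beta\big(\sqrt{\kappa_0}\,\mathrm{sd}(h_0)-\eta\big)$$

except with probability at most $(1-k^{-\kappa_0})^{k/2}\to0$. We use (16) for $t=0$ and let $\kappa\uparrow1-\tau$, $\kappa_0\uparrow1$ and $\eta\downarrow0$. ∎

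This lower bound is exact when a cut can be nearly tight at only a small part of the optimal state distribution.

**Assumption 3** *We have $T\ge2$. For $1\le t<T$, the function $V^*_t$ is strongly convex on $S_t$ and the optimal state at time $t$ has a bounded density in $\mathbb R^d$.*

Strong convexity makes the optimal next state unique, so all optimal policies then have the same states at times $t<T$.

**Remark 1** *Let $x_0=0$, let states and controls range over $[-1,1]^d$, and let $\xi_t$ be uniform on this cube. Take $f_t=(x+u+\xi)/3$, $c_t=|x|^2+|u|^2$ and $\Phi=|x|^2$. Then $V^*_t=b_t|x|^2+\text{const}$ with $1\le b_t\le2$, and the optimal next state is $3(x+\xi)/(9+b_{t+1})$. For $T\ge2$, Assumptions 1–3 hold and $\sigma_0>0$.*

**Proposition 9** *We always have $\Lambda_N\le\sigma_0+\bar\sigma+o_{\mathbb P}(1)$. Under Assumption 3, $\Lambda_N\le\sigma_0+\sqrt{1-\tau}\;\bar\sigma+o_{\mathbb P}(1)$ if $\tau<1$, and $\Lambda_N\to-\infty$ in probability if $\tau>1$.*

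*Proof* Fix an optimal policy, with state laws $\mu_t$. Under Assumption 3 there is a constant $C$ such that, for $1\le t<T$, $b>0$ and $\ell$ affine,

$$\ell\le V^*_t+b\ \text{ on }S_t\quad\Longrightarrow\quad\mu_t\{\ell\ge V^*_t-b\}\le Cb^{d/2}.\tag{17}$$

Indeed, let $c$ be the modulus of strong convexity. Evaluating $V^*_t-\ell$ at the midpoint of two points $x,x'$ of this set gives $-b\le b-c|x-x'|^2/8$. The set therefore has diameter $O(\sqrt b)$.

Put $\kappa_t=1-\tau$ if $t\ge1$, $\tau<1$ and Assumption 3 holds, and $\kappa_t=1$ otherwise. Define

$$I_t(x)=\big\{j\le k:\ \tilde V^j_{t+1}\le V^*_{t+1}+A\beta\ \text{ and }\ \bar\ell^j_t(x)\ge V^*_t(x)-A\beta\big\}.$$

The first condition implies $\bar\ell^j_t\le V^*_t+A\beta$. By (17), or trivially when $\kappa_t=1$, we have the deterministic bound

$$\int\#I_t(x)\,\mu_t(dx)\le k^{\kappa_t+o(1)}.$$

The event $\{j\in I_t(x)\}$ belongs to $\mathcal G^j_t$. On it $P_t[h^*_{t,x}-h^j_{t,x}]\le A\beta$, so Proposition 7(2) gives $\mathrm{sd}(h^j_{t,x})\le\sigma_t(x)+o(1)$ uniformly. Fix $\eta>0$. On the same event, Bernstein's inequality bounds the conditional probability of

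$$(\hat P^j_t-P_t)[h^j_{t,x}]>\beta\big(\sqrt{\kappa_t}\,\sigma_t(x)+\eta\big)\tag{18}$$

by

$$k^{-(\kappa_t\sigma_t(x)^2+\eta^2)/(\sigma_t(x)^2+o(1))}\le k^{-\kappa_t-\eta^2/(2B^2)}$$

for large $N$. Let $E_t$ be the set of $x$ for which (18) occurs for some $j\in I_t(x)$. Fubini's theorem gives $\mathbb E\mu_t(E_t)\to0$.

On $\Omega_N$, let $\delta_t=(V^k_t-V^*_t)_+\le A\beta$. If $\delta_t(x)>0$, then $V^k_t(x)=\ell^j_t(x)$ for some $j$, and this $j$ belongs to $I_t(x)$. If in addition $x\notin E_t$, then (5) gives

$$V^k_t(x)\le P_t\big[H_tV^k_{t+1}(x,\cdot)\big]+\beta\big(\sqrt{\kappa_t}\,\sigma_t(x)+\eta\big).$$

Inserting the optimal control in $H_tV^k_{t+1}$ and integrating, we get

$$\mu_t[\delta_t]\le\mu_{t+1}[\delta_{t+1}]+\beta\big(\sqrt{\kappa_t}\,\mu_t[\sigma_t]+\eta+A\mu_t(E_t)\big).$$

We sum over $t$, with $\delta_T=0$. Since $\eta$ and the optimal policy are arbitrary, both upper bounds follow.

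Now let $\tau>1$, under Assumption 3, and fix $M\ge A$. On $\Omega_N$, apply (17) with $b=M\beta$ to the $k+1$ affine pieces of $V^k_1$. This gives

$$\mu_1\{V^k_1\ge V^*_1-M\beta\}\le k^{1-\tau+o(1)}\to0.$$

By (13), $\beta\Lambda_N\le A\beta+\mu_1[V^k_1-V^*_1]\le\beta(A-M+o(1))$ on $\Omega_N$. As $M$ is arbitrary, the proof is complete. ∎

### 4.3 Main results

**Theorem 1** *Let Assumption 1 hold.*

1. *For every $\gamma>0$ there is $C\ge1$, independent of the sampling scheme, such that for every scheme and every $k\ge C$, with probability at least $1-\gamma$,*
$$U^{k/C}_0(x_0)-\gamma\le V^k_0(x_0)\le U^{Ck}_0(x_0)+\gamma.$$
2. *For every scheme, $V^k_0(x_0)\to U^\infty_0(x_0)$ almost surely. Under Assumption 2, also $\Delta(V^k,U^\infty)\to0$ almost surely.*

*Proof* For the upper bound in item 1, apply (10) with $s=Ck$ and $\varepsilon=\gamma$. For the lower bound, apply (11) with $s=k/C$ and $\varepsilon=\gamma/2$. Since $V^j_0(x_0)$ is nondecreasing in $j$, this gives

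$$\mathbb E\big(U^s_0(x_0)-V^k_0(x_0)-\gamma/2\big)_+\le C_{\gamma/2}/C.$$

We conclude by Markov's inequality, with $C$ large.

For item 2, letting $s\to\infty$ and then $\varepsilon\to0$ in (10) shows that $V^k\le U^\infty$ almost surely. By (11), almost surely $\limsup_kG(V^k,U^s)\le1/s$ for every integer $s$. Since $U^s\to U^\infty$ uniformly, $G(V^k,U^\infty)\to0$. Proposition 5 applies with $V'=V=V^k$. ∎

**Remark 2** *We have $R^\infty_t(h)=\max\{Q[h]:Q\in\mathcal Q_t\}$, where $\mathcal Q_t$ is the support of the law of $\hat P_t$ for the weak topology. The limit is thus the robust problem with ambiguity sets $\mathcal Q_t$. In particular:*

- *Exact cuts give the risk neutral problem, which is the case studied in [2].*
- *Independent batches of any fixed size give the worst case problem.*
- *Drawing $m$ of $n$ equally likely outcomes without replacement gives the mean of the $m$ worst outcomes, which is the conditional value at risk with tail mass $m/n$.*
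- *One draw in each stratum $A_i$, with weight $P_t(A_i)$, gives $\sum_iP_t(A_i)\operatorname{ess\,sup}_{A_i}h$. By equicontinuity of $\mathcal H_t$, strata of small diameter keep the upward bias small for all $k$.*

**Theorem 2** *Let Assumption 1 hold, and use the batch scheme of size $N$. For every $\gamma>0$ there is $N_0$ such that, for all $N\ge N_0$, with probability at least $1-\gamma$,*

$$V^k\ \text{ is $\gamma$-close to }\ D^{(\log k)/N}\quad\text{simultaneously for all }k\ge N_0.$$

*In particular, when $N,k\to\infty$, the condition $(\log k)/N\to0$ implies $V^k_0(x_0)\to V^*_0(x_0)$ in probability. If no optimal policy has an almost surely constant total cost, this condition is also necessary.*

*Proof* Take $\varepsilon$ from Proposition 5 and let $\eta=\varepsilon/(2T+2)$. Choose $0=\rho_0<\dots<\rho_n=\infty$ with $\|D^{\rho_{i+1}}-D^{\rho_i}\|\le\eta$. Put $k_0=N_0$, and $k_i=\lceil e^{N\rho_i}\rceil$ for $0<i<n$. If $N_0$ is large and $N\ge N_0$, the following statements hold together with probability at least $1-\gamma$.

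(a) For $0<i<n$, $\ V^{k_i}\le D^{\rho_i}+2\eta$. This follows from (10) with $s=Nk_i$ and from Proposition 6.

(b) For $0\le i<n$, some $j_i\le k_i$ satisfies $G(V^{j_i},D^{\rho_i})\le(T+2)\eta$. Indeed, by (11), the probability that $G(V^j,U^s)>2\eta$ for all $j\le k_i$ is at most $C_\eta s/(\eta k_i)$. For $i=0$ take $s=1$, so that $U^s=D^0$. For $i>0$ take $s=k_i/N$ and use Proposition 6.

Let $k\ge N_0$, and let $i$ be such that $\rho=(\log k)/N$ lies in $[\rho_i,\rho_{i+1})$. By (a), or by $V^k\le D^\infty$ if $i+1=n$,

$$V^{j_i}\le V^k\le D^{\rho_{i+1}}+2\eta\le D^\rho+\varepsilon.$$

By (b), $G(V^{j_i},D^\rho)\le(2T+2)\eta=\varepsilon$. Proposition 5 gives the first statement. Sufficiency then follows from the continuity of $D^\rho$ at $0$.

For necessity it is enough to show that $D^\rho_0(x_0)>V^*_0(x_0)$ when $\rho>0$. Follow the greedy policy of $D^\rho$ under $\xi$, with states $X_t$, and put $h_t=H_tD^\rho_{t+1}(X_t,\cdot)$. Its total cost is

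$$D^\rho_0(x_0)+\sum_{t<T}\big(h_t(\xi_t)-\mathcal K^\rho_t(h_t)\big).$$

A small exponential tilt of $P_t$ shows that $\mathcal K^\rho_t(h)>P_t[h]$ unless $h$ is constant. Suppose $D^\rho_0(x_0)=V^*_0(x_0)$. Taking expectations shows that this policy is optimal and that each $h_t$ is almost surely a constant function. Its total cost is then constant, contrary to the hypothesis. ∎

**Theorem 3** *Let Assumption 1 hold with $d\ge2$. Use the batch scheme, let $W$ have the law of $\xi$, and let $k=k_N$ satisfy (12).*

1. *If $\nu=\infty$, then*
$$V^k_0(x_0)-V^*_0(x_0)=\sqrt{\frac{2\log k}{N}}\,\big(\sigma_0+\bar\sigma+o_{\mathbb P}(1)\big).$$
2. *If Assumption 3 holds and $\nu>d/4$, then*
$$V^k_0(x_0)-V^*_0(x_0)=\sqrt{\frac{2\log k}{N}}\,\Big(\sigma_0+\sqrt{1-\frac{d}{4\nu}}\;\bar\sigma+o_{\mathbb P}(1)\Big).$$
3. *If Assumption 3 holds and $\nu<d/4$, then $\Lambda_N\to-\infty$ in probability. In particular $V^k_0(x_0)<V^*_0(x_0)$ with probability tending to one.*

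*Proof* Combine Propositions 8 and 9, with $\tau=d/(4\nu)$. ∎

## 5 Conclusion

When cuts are resampled and kept, the number of iterations acts as a parameter of risk aversion. Consider large independent batches under the hypotheses of Theorem 3 and Assumption 3, with $\sigma_0+\bar\sigma>0$. The computed value passes through four regimes.

| Number of iterations | Behavior of $V^k_0(x_0)$ as $N\to\infty$ |
|---|---|
| $k=N^\nu$, $0<\nu<d/4$ | below the optimal value |
| $k=N^\nu$, $\nu>d/4$, or $\log N\ll\log k\ll N$ | above it, by an explicit multiple of $\sqrt{(\log k)/N}$ |
| $k=e^{\rho N}$ | Kullback–Leibler robust value of radius $\rho$ |
| $\log k\gg N$ | worst case value |

The last two rows need only Assumption 1, and under Assumption 2 they describe the policy and the state distribution as well. In the second row the standard deviations of the stages add up, whereas independent centered errors would add in variance. The reason is that the maximum selects a favorable sample separately at each stage.

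The horizon and the dimension are fixed throughout, and our constants may be exponential in both. We have not treated unbounded noise, the removal of cuts, or the cases $d=1$ and $\nu=d/4$ in Theorem 3.
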